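# A Short Proof of the Steady-State Theorem for Graph-Coupled Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Rusch et al. (2022) on Graph-Coupled Oscillator Networks (GraphCON) says that, for the ReLU activation and damping $\alpha\ge\frac12$, no constant steady state is exponentially stable. We prove it with one substitution: every such state has other steady states arbitrarily close to it. The proof needs no linearization, energy identity or estimate. It holds for every $\alpha$, covers the discrete network, and also excludes asymptotic stability. Separately, we show that the theorem cannot be strengthened to Lyapunov instability or to the absence of oversmoothing, because both statements are false under its hypotheses.

## 1. Introduction

Graph Neural Networks (GNNs) (Kipf & Welling, 2017; Veličković et al., 2018) compute node features by repeatedly averaging over neighborhoods. In deep networks this can drive all features to a common value, which is known as oversmoothing (Oono & Suzuki, 2020).

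One response has been to derive the layers from a differential equation, such as a diffusion (Chamberlain et al., 2021). GraphCON (Rusch et al., 2022) uses damped oscillators coupled along the edges of the graph. Its central theoretical result is Proposition 3.4 of that paper, according to which the constant steady states are not exponentially stable. We mark the numbering of that paper with an R, so this is Proposition R3.4. Its gradient estimates are independent of this result and are not treated here.

Proposition R3.4 has two parts: all nonnegative constant states are steady, and none of them is exponentially stable. Rusch et al. note that the first part is immediate, and approach the second through a perturbation analysis. In this paper we observe that the first part implies the second.

**Main Contributions.**

- We prove Proposition R3.4 in a few lines, with weaker hypotheses and a stronger conclusion.
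- We examine the accompanying remark that other activations behave in the same way. It is true for tanh and false for the logistic sigmoid.
- We show that the same equations can oversmooth, and that their positive constant states are Lyapunov stable for attention couplings and positive damping.

The first item uses neither of the other two.

## 2. GraphCON

Consider an undirected graph on the nodes $1,\dots,v$, possibly with self-loops. Write $\mathcal N_i$ for the set of neighbors of $i$, and $d_i=|\mathcal N_i|$. Each node carries a feature $X_i\in\mathbb R^m$ and a velocity $Y_i\in\mathbb R^m$. Proposition R3.4 concerns the system

$$
X_i'=Y_i,\qquad Y_i'=\sigma\Big(\sum_{j\in\mathcal N_i}A_{ij}X_j\Big)-X_i-\alpha Y_i, \tag{1}
$$

where the activation $\sigma$ acts entrywise. The corresponding network, with step $\Delta t>0$, is

$$
\begin{aligned}
Y_i^n&=Y_i^{n-1}+\Delta t\Big[\sigma\Big(\sum_{j\in\mathcal N_i}A_{ij}X_j^{n-1}\Big)-X_i^{n-1}-\alpha Y_i^{n-1}\Big],\\
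X_i^n&=X_i^{n-1}+\Delta t\,Y_i^n .
\end{aligned} \tag{2}
$$

**The coupling.** The coefficients $A_{ij}$ may depend on the features and on time, and need not be symmetric. As in Rusch et al., they are assumed throughout to be right stochastic:

$$
A_{ij}\ge0,\qquad \sum_{j\in\mathcal N_i}A_{ij}=1. \tag{3}
$$

We set $A_{ij}=0$ for $j\notin\mathcal N_i$.

**Constant states.** We collect features and velocities into $v\times m$ matrices, write $Z=(X,Y)$, and let $\|\cdot\|$ be the Euclidean norm of all entries. For $c\in\mathbb R^m$, the symbol $(c,0)$ denotes the state with $X_i=c$ and $Y_i=0$ at every node. Inequalities between vectors are entrywise.

## 3. Properties of the Constant Steady States

We use the standard notions of stability.

**Definition 3.1.** A steady state $Z^*$ is

- *attracting* if every solution starting sufficiently close to $Z^*$ converges to $Z^*$;
- *exponentially stable* if there are $K,\kappa>0$ such that every solution starting sufficiently close to $Z^*$ satisfies $\|Z(t)-Z^*\|\le Ke^{-\kappa t}\|Z(0)-Z^*\|$ for all $t\ge0$;
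- *Lyapunov stable* if, for each neighborhood of $Z^*$, every solution starting sufficiently close to $Z^*$ stays in that neighborhood.

For (2), replace $t$ by $n$. Exponential stability has the same meaning in Rusch et al.: the discussion after Proposition R3.3 requires convergence to the given steady state itself.

**The ReLU case.** Our main statement (proved in **SM** A.1) contains Proposition R3.4, which is its conclusion on exponential stability for (1) with $\alpha\ge\frac12$.

**Proposition 3.2.** *Let $\sigma(x)=\max(x,0)$ and $\alpha\in\mathbb R$. For every $c\ge0$, the state $(c,0)$ is a steady state of (1) and of (2). It is not attracting, and in particular it is not exponentially stable.*

The reason is that averaging and ReLU both leave a nonnegative constant unchanged. If every feature of $(c,0)$ is raised by the same $\epsilon>0$, the system is again at rest, so it never returns to $(c,0)$.

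For comparison, the original argument linearizes (1) and derives a weighted energy identity with three terms (Proposition RC.1). It then estimates these terms over a short time and controls the asymmetry of $A$ through the extreme degrees of the graph. That last step is the source of the condition $\alpha\ge\frac12$. None of these steps is needed. Since we differentiate nothing, we also cover vectors $c$ with zero entries, where ReLU has no derivative.

**Other activation functions.** Rusch et al. remark, without proof, that an analogous result holds for the other common activations, and they name tanh. There the constant steady state $(0,0)$ has no constant steady states nearby. Constant perturbations nevertheless suffice, as part (a) below shows (proved in **SM** A.2).

**Proposition 3.3.** *Let $\sigma$ be Lipschitz and $\sigma(c)=c$, so that $(c,0)$ is a steady state of (1).*

*(a) If $\sigma'(c_\ell)=1$ for some entry $c_\ell$, then $(c,0)$ is not exponentially stable, for any $\alpha\in\mathbb R$. This applies to $\sigma=\tanh$ and $c=0$.*

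*(b) If $\sigma(x)=1/(1+e^{-x})$ and $\alpha=2$, then $(c,0)$ is exponentially stable.*

Thus some condition on the activation is necessary.

**Oversmoothing.** Following Rusch et al., a solution *oversmooths* if its Dirichlet energy

$$
E(X)=\frac1v\sum_{i}\sum_{j\in\mathcal N_i}\|X_i-X_j\|^2
$$

is at most $C_1e^{-C_2t}$ for some $C_1,C_2>0$. Proposition R3.3 asserts that oversmoothing occurs exactly when some $(c,0)$ is an exponentially stable steady state. Together with Proposition R3.4, this would exclude oversmoothing.

The perturbation in our proof has zero Dirichlet energy. One might therefore suspect that a longer argument could prove more, namely that differences between nodes persist. The next statement (proved in **SM** A.3) rules this out.

**Proposition 3.4.** *Let the graph be a single edge without self-loops, let $\sigma$ be ReLU, and let $\alpha=3$. Then every solution of (1) oversmooths.*

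By Proposition 3.2, this system has no exponentially stable state $(c,0)$, since $(c,0)$ is steady only when $c\ge0$. Hence the "only if" direction of Proposition R3.3 is false.

For $m=1$ and $0<\epsilon<c$, an explicit solution is

$$
X_1(t)=c+\epsilon e^{-t},\qquad X_2(t)=c-\epsilon e^{-t},\qquad E(X(t))=4\epsilon^2e^{-2t}.
$$

Along it, the perturbation energy in Proposition RC.1 equals $5\epsilon^2e^{-2t}$. The original argument concludes that this energy grows when $\alpha\ge\frac12$, but its final balance omits the decay of the first of the three terms. The proof of Proposition 3.2 therefore also closes a gap.

Near positive constant states, the same behavior occurs on every connected graph (proved in **SM** A.4).

**Proposition 3.5.** *Let the graph be connected, let $\sigma$ be ReLU, and let $\alpha>0$ and $c>0$. Suppose that $A=A(X)$ is locally Lipschitz, and that $A_{ij}=1/d_i$ for $j\in\mathcal N_i$ when all features equal $c$. Then $(c,0)$ is Lyapunov stable for (1). Every solution starting sufficiently close to it oversmooths and converges exponentially to some steady state $(\tilde c,0)$.*

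The hypothesis on $A$ holds for neighborhood averaging and for the attention of Veličković et al. (2018) with fixed parameters. For these couplings, exponential stability fails only because the limit $\tilde c$ depends on the initial data.

## 4. Related Work

The model, the theorem and the observation that all nonnegative constants are steady are due to Rusch et al. (2022). The survey of Han et al. (2023) reports the theorem with an explanation based on energy. We know of no earlier proof other than the original argument.

The principle that a non-isolated equilibrium cannot be asymptotically stable is classical. It motivates the theory of semistability; see Bhat & Bernstein (2003). Our contribution in Proposition 3.2 is to notice that this principle settles the GraphCON theorem. Proposition 3.5 follows the known principle of linearized stability for manifolds of equilibria (Prüss et al., 2009). We prove it directly because attention need not be continuously differentiable. The substitution of position plus velocity in **SM** A.2 and A.3 is a familiar device for second-order consensus problems.

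Wang et al. (2025) have already argued that models with Laplacian dynamics oversmooth, and they count a variant of GraphCON among them. Zhu et al. (2026) describe oversmoothing as the decay of the non-constant modes of a linearized system, which is the distinction behind Propositions 3.4 and 3.5. Nguyen et al. (2024) relate oversmoothing to synchronization and ask whether GraphCON is Lyapunov stable. Proposition 3.5 answers this for the positive constant states of (1), under its hypotheses.

## 5. Conclusions

The constant steady states of GraphCON with ReLU are not exponentially stable because they are not isolated. This proves the theorem of Rusch et al. for every damping parameter and every stochastic coupling, in continuous and in discrete time.

The theorem does not exclude oversmoothing. Our examples concern the system (1), which has no learned feature-mixing matrices, so they do not contradict the experiments reported for trained GraphCON networks.

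## References

Bhat, S. P. and Bernstein, D. S. Nontangency-based Lyapunov tests for convergence and stability in systems having a continuum of equilibria. *SIAM J. Control Optim.*, 42(5):1745–1775, 2003.

Chamberlain, B. P., Rowbottom, J., Gorinova, M., Webb, S., Rossi, E., and Bronstein, M. M. GRAND: Graph neural diffusion. *ICML*, 2021.

Han, A., Shi, D., Lin, L., and Gao, J. From continuous dynamics to graph neural networks: Neural diffusion and beyond. arXiv:2310.10121, 2023.

Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

Nguyen, T., Honda, H., Sano, T., Nguyen, V., Nakamura, S., and Nguyen, T. M. From coupled oscillators to graph neural networks: Reducing over-smoothing via a Kuramoto model-based approach. *AISTATS*, 2024. arXiv:2311.03260.

Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

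Prüss, J., Simonett, G., and Zacher, R. On convergence of solutions to equilibria for quasilinear parabolic problems. *J. Differential Equations*, 246:3902–3931, 2009.

Rusch, T. K., Chamberlain, B. P., Rowbottom, J., Mishra, S., and Bronstein, M. M. Graph-coupled oscillator networks. *ICML*, 2022. arXiv:2202.02296.

Veličković, P., Cucurull, G., Casanova, A., Romero, A., Liò, P., and Bengio, Y. Graph attention networks. *ICLR*, 2018.

Wang, K., Yang, Y., Saha, I., and Allen-Blanchette, C. Resolving oversmoothing with opinion dissensus. arXiv:2501.19089, 2025.

Zhu, J., He, L., Cai, F., Nauck, C., Xiong, P., Gao, C., Yu, P. S., Müller, K.-R., Kurths, J., and Hellmann, F. Stability-shaped deep graph learning. arXiv:2610.06344, 2026.

---

# Supplementary Material

## A. Mathematical details for Section 3

Section A.1 is the entire proof of the main theorem. The remaining sections prove the complementary statements.

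### A.1. Proof of Proposition 3.2

*Proof.* Let $b\ge0$. At the state $(b,0)$ we have $Y_i=0$ and, by (3),

$$
\sigma\Big(\sum_{j\in\mathcal N_i}A_{ij}\,b\Big)-b-\alpha\cdot0=\sigma(b)-b=0 .
$$

So $(b,0)$ is a steady state of (1) and of (2). This applies to $b=c$ and to $b=c+\epsilon(1,\dots,1)$ for every $\epsilon>0$. The latter solutions start arbitrarily close to $(c,0)$ and never move, so they do not converge to $(c,0)$. $\qquad\blacksquare$

**Remark A.1.** The symmetric normalization $A_{ij}=1/\sqrt{d_id_j}$ of Kipf & Welling (2017) need not satisfy (3) on an irregular graph. For that coupling, the same proof applies to the steady states $X_i=\sqrt{d_i}\,b$, $Y_i=0$, with $b\ge0$.

### A.2. Proof of Proposition 3.3

*Proof of (a).* Let $e_\ell$ be the $\ell$-th unit vector. By (3), the features $X_i(t)=c+x(t)e_\ell$ solve (1) whenever

$$
x''+\alpha x'=r(x),\qquad r(x):=\sigma(c_\ell+x)-c_\ell-x. \tag{4}
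$$

The function $r$ is Lipschitz, and $r(x)=o(|x|)$ as $x\to0$. Take the solution with $x(0)=0$ and $x'(0)=\epsilon>0$.

If $(c,0)$ were exponentially stable, then $|x(t)|$ and $|x'(t)|$ would be at most $K\epsilon e^{-\kappa t}$ for all small $\epsilon$. Integrating (4) over $[0,\infty)$ would give

$$
\epsilon=\Big|\int_0^\infty r(x(t))\,dt\Big|\le\frac{K\epsilon}{\kappa}\sup_{0<|s|\le K\epsilon}\frac{|r(s)|}{|s|}=o(\epsilon),
$$

a contradiction. $\qquad\blacksquare$

*Proof of (b).* Put $U_i=X_i-c$ and $V_i=U_i+Y_i$. For $\alpha=2$, system (1) becomes

$$
U_i'=-U_i+V_i,\qquad V_i'=-V_i+\sigma\Big(c+\sum_jA_{ij}U_j\Big)-\sigma(c).
$$

Let $|\cdot|_\infty$ be the largest absolute value of an entry, and let $M=\max(\frac12|U|_\infty,|V|_\infty)$. The sigmoid is $\frac14$-Lipschitz, so by (3) the difference of the two $\sigma$ terms is entrywise at most $\frac14|U|_\infty\le\frac12M$ in absolute value. Also $\frac12|V|_\infty\le\frac12M$. Variation of constants for $\frac12U$ and for $V$ therefore gives

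$$
e^tM(t)\le M(0)+\frac12\int_0^te^sM(s)\,ds .
$$

By Grönwall's inequality, $M(t)\le M(0)e^{-t/2}$. Since $M$ is a norm of $Z-(c,0)$, this is exponential stability. $\qquad\blacksquare$

### A.3. Proof of Proposition 3.4

*Proof.* Condition (3) forces $A_{12}=A_{21}=1$. The feature coordinates decouple, so we may take $m=1$. Put $u=X_1-X_2$. As ReLU is nondecreasing and $1$-Lipschitz, $\sigma(X_1)-\sigma(X_2)=\theta u$ for some $\theta=\theta(t)\in[0,1]$. Hence

$$
u''+3u'+(1+\theta)u=0 .
$$

With $w=u+u'$, this reads $u'=w-u$ and $w'=(1-\theta)u-2w$. Using $2|uw|\le\frac23u^2+\frac32w^2$, we get

$$
\tfrac12(u^2+w^2)'=-u^2+(2-\theta)uw-2w^2\le-\tfrac13(u^2+w^2).
$$

Therefore $E(X(t))=u(t)^2\le\big(u(0)^2+w(0)^2\big)e^{-2t/3}$. $\qquad\blacksquare$

### A.4. Proof of Proposition 3.5

*Proof.* Write $Z^*=(X^*,0)$ for the state $(c,0)$, and let $P=A(X^*)$. The matrix $I-P$ is self-adjoint for the inner product $\langle a,b\rangle=\sum_id_ia_ib_i$, and

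$$
\langle a,(I-P)a\rangle=\frac12\sum_i\sum_{j\in\mathcal N_i}(a_i-a_j)^2 .
$$

Since the graph is connected, the kernel of $I-P$ consists of the constant vectors, and its other eigenvalues are positive. Let $\Pi$ be the projection onto the constants that is orthogonal for this inner product, and put $U=(I-\Pi)X$. By (3), $(A(X)-I)X=(A(X)-I)U$.

Let $0<\rho<\min_\ell c_\ell$. While $\|X-X^*\|\le\rho$, all entries of $A(X)X$ are positive, so ReLU acts as the identity and

$$
U'=(I-\Pi)Y,\qquad Y'=-(I-P)U-\alpha Y+(A(X)-P)U .
$$

For $W=(U,Y)$, write this as $W'=LW+R$, where $R=(0,(A(X)-P)U)$ and $L$ is linear on the space $\{(U,Y):\Pi U=0\}$.

In an eigenbasis of $I-P$, the map $L$ splits into scalar blocks $-\alpha$, for the constant part of $Y$, and blocks

$$
\begin{pmatrix}0&1\\-\mu&-\alpha\end{pmatrix},\qquad\mu>0 .
$$

These have negative trace and positive determinant. So all eigenvalues of $L$ have negative real part, and $\|e^{tL}\|\le Ke^{-2\kappa t}$ for some $K,\kappa>0$.

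By continuity of $A$, we can fix $\rho$ so small that $\|R\|\le(\kappa/K)\|W\|$ whenever $\|X-X^*\|\le\rho$. For as long as $X$ stays in this ball, variation of constants, Grönwall's inequality and $X'=Y$ give

$$
\|W(t)\|\le Ke^{-\kappa t}\|W(0)\|,\qquad \|X(t)-X(0)\|\le\frac K\kappa\|W(0)\| . \tag{5}
$$

Because $U=(I-\Pi)(X-X^*)$, it follows that $\|Z(t)-Z^*\|\le C\|Z(0)-Z^*\|$, with $C\ge1$ independent of the solution. If $C\|Z(0)-Z^*\|<\rho$, the solution is bounded and $X$ never reaches the boundary of the ball. The bounds then hold for all $t\ge0$, which proves Lyapunov stability.

By (5), $X'=Y$ decays exponentially, so $X$ converges exponentially to a limit in the ball. Since $U\to0$, this limit is a constant $\tilde c>0$, and $(\tilde c,0)$ is steady by Proposition 3.2. Finally, $E(X)=E(U)$ is a quadratic form in $U$, so it decays exponentially by (5). $\qquad\blacksquare$
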